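# A Brunn–Minkowski inequality and a duality theorem for the hollow enclosed by n+1 convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $n+1$ convex bodies in $\mathbb R^n$, $n\ge2$, which have no common point although every $n$ of them do. They enclose a bounded and usually non-convex region, their hollow. Kawasaki's duality theorem for the three-phase partition problem measures a planar hollow by the triangles inside it. We show that the volume of the hollow has a duality theory in every dimension. Its $n$-th root is subadditive under Minkowski addition of the bodies, and equality for non-empty hollows forces them to be homothetic. It follows that this root is a maximum of linear functionals of the bodies, and that a hollow is determined up to translation by the area measures of its sides. Non-zero balanced measures can be prescribed if every choice of one vector from each support positively spans $\mathbb R^n$.

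## 1. Introduction

In the three-phase partition problem, one cuts a planar domain along three curves meeting at a point and makes the curves as short as possible. Local minimizers were constructed by Sternberg and Ziemer [12], and stationary configurations were analysed by Ikota and Yanagida [2]. Kawasaki [3][4] considered the region $\Omega$ outside three closed convex sets $C_1,C_2,C_3\subset\mathbb R^2$, and the convex program

$$(P)\qquad \text{Minimize }\ \sum_{i=1}^3\|X_i-X_0\|\quad\text{subject to }\ X_0\in\mathbb R^2,\ X_i\in C_i .$$

According to [4], if $\Omega$ is bounded and $(P)$ has a non-degenerate minimum, then $\min(P)$ is the value of

$$(D^*)\qquad \text{Maximize the least altitude among triangles contained in }\Omega .$$

The value of $(P)$ is subadditive under Minkowski addition of the sets $C_i$. So this theorem finds a convex quantity in a non-convex region. However, it sees the region through only one triangle. We ask whether the whole region, measured by its volume, has a duality theory.

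Let $n\ge2$. We call a family $C=(C_0,\dots,C_n)$ of convex bodies in $\mathbb R^n$ *admissible* if every $n$ of its members have a common point. Its *hollow* $\Omega(C)$ is the union of the bounded components of $\mathbb R^n\setminus\bigcup_iC_i$. By a lemma of Klee [6], the hollow is non-empty exactly when $\bigcap_iC_i=\emptyset$. Its convex hull was determined by Lehel and Tóth [8]; see also [7]. We add families member by member. Our main result (Theorem 3.1) is that

$$|\Omega(C+D)|^{1/n}\le|\Omega(C)|^{1/n}+|\Omega(D)|^{1/n}\tag{1.1}$$

for all admissible $C$ and $D$.

This leads to a dual problem in which triangles are replaced by arbitrary hollows. Let $S_i(G,\cdot)$ be the area measure of the side of $\Omega(G)$ lying on $G_i$, and let $h$ denote the support function.

$$(D_n)\qquad \text{Maximize }\ -\frac1n\sum_{i=0}^n\int h(C_i,u)\,dS_i(G,u)\quad\text{subject to }\ G\text{ admissible},\ |\Omega(G)|=1 .$$

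If $\Omega(C)\neq\emptyset$, then $\max(D_n)=|\Omega(C)|^{1/n}$, and the hollow of every maximum solution is homothetic to $\Omega(C)$. We also determine all cases of equality in (1.1) for non-empty hollows. For the corresponding Minkowski problem, we prove uniqueness in general and existence under a positive spanning condition.

The closest earlier results concern coconvex sets, which are complements of convex sets in a fixed convex cone. Khovanskii and Timorin [5] proved the reversed Brunn–Minkowski inequality for them. Schneider [11] settled the equality case and treated the Minkowski problem, and Fillastre [1] gave a short proof through convexity of the volume. For a bounded coconvex set in a simplicial cone, their inequality is the case of (1.1) in which $n$ sides lie in fixed hyperplanes and only one side varies. In the plane, (1.1) is close to Wirtinger's inequality as it appears in the theory of hedgehogs; cf. [9].

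In (1.1) all sides may be curved and all of them vary. A hollow need not be star-shaped, and its volume is not a polynomial under Minkowski combinations. We therefore pass to the cone over the hollow in $\mathbb R^{n+1}$. There the sides can be flattened one after another by shears, as in Blaschke's shaking process, without losing convexity. This proves convexity of an average of the volume, and a second-order expansion removes the average.

Section 2 describes hollows by separating simplices, and Section 3 proves (1.1). The duality theorem is in Section 4, and the equality cases are in Section 5. Section 6 deals with prescribed area measures.

The following notation is used throughout. A convex body is a compact convex set with non-empty interior. We write $|A|$ for volume, $\sigma$ for $(n-1)$-dimensional Hausdorff measure, and $h(K,u)=\max_{x\in K}x\cdot u$. We put $\mathbb R_+=[0,\infty)$. Inequalities between vectors are componentwise, and $s(z)$ is the sum of the coordinates of $z$. A single set $B$ also stands for the family $(B,\dots,B)$.

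## 2. Separation by a simplex

We begin with the $n$-dimensional form of Kawasaki's separating triangles, and then record two elementary properties of hollows.

**Definition 2.1.** Let $C$ be admissible. Any points $p_j\in\bigcap_{i\ne j}C_i$ $(j=0,\dots,n)$ are called *corner points* of $C$. A *separating simplex* of $C$ is a non-empty bounded set $T=\{x:\ell_i(x)>0\text{ for all }i\}$, where each $\ell_i$ is affine and $\ell_i\le0$ on $C_i$.

Sums of corner points are corner points, so sums of admissible families are admissible. The next lemma is close to [8] and to [4, Theorem 4.2].

**Lemma 2.1.** *Let $\Delta$ be the convex hull of any corner points of $C$. Then $\Omega(C)=\Delta\setminus\bigcup_iC_i$, and this set is the union of the separating simplices of $C$.*

*Proof.* The sets $\operatorname{conv}\{p_j:j\ne i\}\subset C_i$ cover $\partial\Delta$. Hence $\Delta\setminus\bigcup_iC_i\subset\Omega(C)$.

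For $x\in\Omega(C)$, choose affine $\ell_i$ with $\ell_i(x)>0$ and $\ell_i\le0$ on $C_i$. The convex set $\{\ell_i>0\text{ for all }i\}$ lies in the component of $x$. So it is bounded, and it is a separating simplex containing $x$.

It remains to show that every separating simplex $T$ lies in $\Delta$. Scale the $\ell_i$ so that they are the barycentric coordinates of $T$. The matrix $A=(\ell_i(p_j))$ has column sums $1$ and non-positive entries off the diagonal. If $z\in\mathbb R^{n+1}$ and $N=\{j:z_j<0\}$ is non-empty, then
$$\sum_{i\in N}(Az)_i\le\sum_{j\in N}z_j<0 .$$
Thus $Az\ge0$ implies $z\ge0$, and in particular $A$ is invertible. For $x\in T$, solve $Az=(\ell_i(x))_i$. Then $z\ge0$, $s(z)=1$ and $x=\sum_jz_jp_j\in\Delta$. ∎

**Lemma 2.2.** *For admissible families the following hold.*

*(i) If $C_i\subset D_i$ for all $i$, then $\Omega(D)=\Omega(C)\setminus\bigcup_iD_i$.*

*(ii) If $C^k_i\to C_i$ in the Hausdorff metric for all $i$, then $1_{\Omega(C^k)}\to1_{\Omega(C)}$ in $L^1$.*

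*Proof.* For (i), use the same corner points for both families in Lemma 2.1. For (ii), every subsequence has a further subsequence along which the corner points converge. Hausdorff convergence of compact convex sets implies $L^1$ convergence of their indicator functions, so Lemma 2.1 applies again. ∎

## 3. Convexity of the volume

This section proves (1.1). The main tool is a volume-preserving parametrization whose coordinates are concave functions.

**Lemma 3.1.** *Let $\Gamma\subset\mathbb R^k$ and $K_0,\dots,K_m\subset\mathbb R_+^{m+1}\times\Gamma$ be convex. Write $K_i(t)$ for the section at $t\in\Gamma$, and put $U(t)=\mathbb R_+^{m+1}\setminus\bigcup_iK_i(t)$. Assume that for all $t$ and $i$:*

*(a) $K_i(t)$ contains every $z\ge0$ with $z_i=0$;*

*(b) $K_i(t)$ is closed under increasing any coordinate $z_j$ with $j\neq i$;*

*(c) $U(t)$ contains arbitrarily large axis-parallel cubes.*

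*Then there is a map $Z:\mathbb R_+^{m+1}\times\Gamma\to\mathbb R_+^{m+1}$ with the following properties. Its components are jointly concave. For each $t$, the map $Z(\cdot,t)$ carries Lebesgue measure on $\mathbb R_+^{m+1}$ to Lebesgue measure on $U(t)$. If $K_i(t)\subset K_i(\tilde t)$ for all $i$, then $Z(\cdot,t)\le Z(\cdot,\tilde t)$.*

*Proof.* Write $z=(z_0,z')$ and put
$$\tau(z',t)=\sup\{z_0:(z_0,z')\in K_0(t)\}.$$
By (a), the set in braces is an interval containing $0$. By (b), $\tau$ is non-decreasing in $z'$, and then it is finite by (c). It is concave because $K_0$ is convex. If $m=0$, take $Z(y,t)=\tau(t)+y$.

Let $m\ge1$, and argue by induction. We regard $(y_0,t)\in\mathbb R_+\times\Gamma$ as a new parameter and define
$$K_i'(y_0,t)=\{z'\in\mathbb R_+^m:(\tau(z',t)+y_0,\,z')\in K_i(t)\}\qquad(i=1,\dots,m).$$
Since $\tau$ is concave and $K_i$ is closed under increasing $z_0$, the set $K_i'$ is jointly convex in $(z',y_0,t)$. It satisfies (a). It satisfies (b) because $\tau$ is non-decreasing.

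To check (c), take a cube $[a,a+R]\times Q\subset U(t)$ with $R\ge y_0$. For $z'\in Q$ we have $\tau(z',t)+y_0\le a+R$. By (b), $Q$ misses every $K_i'(y_0,t)$.

The induction hypothesis gives a map $Z'(y',y_0,t)$. Put
$$Z(y,t)=\bigl(\tau(Z',t)+y_0,\ Z'\bigr).$$
Its first component is concave, because $\tau$ is concave and non-decreasing in $z'$. The shear $(y_0,z')\mapsto(\tau(z',t)+y_0,z')$ preserves volume and maps the orthant onto the complement of $K_0(t)$, up to a null set. Fubini's theorem now gives the assertion on measures. Finally, enlarging all $K_i(t)$ increases $\tau$ and enlarges all $K_i'(y_0,t)$. Hence it increases $Z'$ and $Z$. ∎

Fix admissible families $C$ and $D$. Let $B$ be a ball centred at the origin that contains all their members. For $t\in\mathbb R^3_+$ put
$$E(t)=t_1C+t_2D+t_3B,\qquad F(t)=|\Omega(E(t))|,\qquad\Gamma=\{t\in\mathbb R_+^3:t_3\ge t_1+t_2\},$$
with $F(0)=0$. The function $F$ is continuous and homogeneous of degree $n$. For $t\in\Gamma$, every $E_i(t)$ contains the origin. Therefore
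$$0\le F(\theta+t)\le F(\theta)\qquad(\theta\in\mathbb R^3_+,\ t\in\Gamma).\tag{3.1}$$

**Lemma 3.2.** *Let $M$ be admissible with $\Omega(M)\ne\emptyset$ and corner points $p_j$, and put $\pi(z)=\sum_jz_jp_j$. There are $c>0$ and a map $Z:\mathbb R^{n+1}_+\times\Gamma\to\mathbb R^{n+1}_+$ with concave components such that $Z(y,\varepsilon t)$ is non-decreasing in $\varepsilon\ge0$ and*
$$\int_{\mathbb R^{n+1}_+}\Phi(Z(y,t))\,dy=c\int_0^\infty s^n\chi(s)\int_{\Omega(M+E(t)/s)}\varphi(x)\,dx\,ds.\tag{3.2}$$
*Here $\Phi(z)=\chi(s(z))\,\varphi(\pi(z)/s(z))$, where $\varphi$ is continuous and $s^n\chi(s)$ is integrable.*

*Proof.* The sets
$$K_i=\{(z,t)\in\mathbb R_+^{n+1}\times\Gamma:\ \pi(z)\in s(z)M_i+E_i(t)\}$$
are convex. They satisfy (a) and (b) of Lemma 3.1, because $0\in E_i(t)$ and $p_j\in M_i$ for $j\ne i$. Also $K_i(\varepsilon t)$ increases with $\varepsilon$.

Use the coordinates $s=s(z)$ and $x=\pi(z)/s$. The $p_j$ are affinely independent by Lemma 2.1, so $dz=c\,s^n\,ds\,dx$ for a constant $c>0$. The same lemma shows that $z\in U(t)$ if and only if $x\in\Omega(M+E(t)/s)$. A closed ball in $\Omega(M)$ lies in $\Omega(M+E(t)/s)$ for all large $s$, which gives (c). Now apply Lemma 3.1. ∎

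**Theorem 3.1.** *Let $n\ge2$. For all admissible families $C$ and $D$ in $\mathbb R^n$,*
$$|\Omega(C+D)|^{1/n}\le|\Omega(C)|^{1/n}+|\Omega(D)|^{1/n}.$$

*Proof.* For $\theta\in\mathbb R^3_+$ and $t\in\Gamma$, put
$$I_\theta(t)=\int_0^\infty s^ne^{-s}F(\theta+t/s)\,ds .$$
If $F(\theta)=0$, then $I_\theta=0$ by (3.1). Otherwise, Lemma 3.2 with $M=E(\theta)$ gives
$$c\,I_\theta(t)=\int e^{-s(Z(y,t))}\,dy.\tag{3.3}$$
The exponent is convex in $t$. So $I_\theta$ is convex on $\Gamma$ in both cases.

We deduce that $F$ is convex. Let $\rho$ be a smooth probability density with compact support in the open octant, and put $F_\delta(\theta)=\int F(\theta+\delta\xi)\rho(\xi)\,d\xi$. This function is smooth on the open octant. It inherits (3.1) and the convexity just proved. Hence, for $\theta$ in the open octant and $\varepsilon>0$, the function
$$t\mapsto\varepsilon^{-2}\int_0^\infty s^ne^{-s}\Bigl[F_\delta\Bigl(\theta+\frac{\varepsilon t}{s}\Bigr)-F_\delta(\theta)-\frac\varepsilon s\,\nabla F_\delta(\theta)\cdot t\Bigr]ds\tag{3.4}$$
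is convex on $\Gamma$.

For fixed $t\in\Gamma$, the function $r\mapsto F_\delta(\theta+rt)$ is smooth and bounded on $\mathbb R_+$. So the bracket is at most a constant times $(\varepsilon/s)^2$ in absolute value, for all $\varepsilon$ and $s$. Since $n\ge2$, dominated convergence shows that (3.4) tends to
$$\tfrac12(n-2)!\;t\cdot\nabla^2F_\delta(\theta)\,t$$
as $\varepsilon\to0$. This quadratic form is therefore convex on $\Gamma$. As $\Gamma$ has interior points, the form is positive semidefinite. Thus $F_\delta$ is convex. Letting $\delta\to0$, we find that $F$ is convex on $\mathbb R^3_+$.

As in [1], homogeneity completes the proof. If $a>|\Omega(C)|^{1/n}$ and $b>|\Omega(D)|^{1/n}$, then
$$\frac{|\Omega(C+D)|}{(a+b)^n}\le\frac a{a+b}F\Bigl(\frac1a,0,0\Bigr)+\frac b{a+b}F\Bigl(0,\frac1b,0\Bigr)<1 .\qquad∎$$

## 4. Duality theorem

To pass from convexity to duality, we need the first variation of the volume. Let $C$ be admissible with $\Omega=\Omega(C)\ne\emptyset$.

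**Definition 4.1.** The $i$-th *side* of $\Omega$ is $\Sigma_i=\Sigma_i(C)=\partial\Omega\setminus\bigcup_{j\ne i}C_j$. The sides are disjoint, and $\Sigma_i\subset\partial C_i$. A point $x\in\Sigma_i$ is *regular* if $C_i$ has a unique outer unit normal $\nu(x)$ there. Almost every point is regular. The *area measure* $S_i(C,\cdot)$ is the image of $\sigma|_{\Sigma_i}$ under $\nu$.

Fix corner points $p_j$, with convex hull $\Delta$. Each side gives a coordinate system on $\Omega$, as follows.

For $y\in\Omega$, follow the ray from $p_i$ through $y$. Beyond $y$ it misses every $C_j$ with $j\ne i$, since $p_i\in C_j$ and $y\notin C_j$. So it leaves $\Omega$ at a point of $\Sigma_i$. We call this point the $i$-th *projection* of $y$.

Conversely, let $x\in\Sigma_i$ be regular. We claim that
$$d(x):=(p_i-x)\cdot\nu(x)>0 .$$
Otherwise $\Delta$ and $C_i$ both lie in the supporting half-space at $x$. The point $x\in\Delta$ lies on no facet of $\Delta$ except possibly the one opposite $p_i$. So it lies in the relative interior of that facet. The body $C_i$ contains this facet and has interior points on the same side as $\Delta$. Hence it contains a neighbourhood of $x$ in $\Delta$, which contradicts $x\in\partial\Omega$.

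It follows that $x$ is the first point of $C_i$ on its ray from $p_i$, and that the points
$$y=x+r\,\frac{p_i-x}{d(x)}\qquad(0<r<d(x))\tag{4.1}$$
belong to $\Omega$ for small $r$. The coordinates $(x,r)$ are one-to-one and cover almost all of $\Omega$. The volume element is $(1-r/d(x))^{n-1}\,dr\,d\sigma(x)$.

**Lemma 4.1.** *Let $E_0,\dots,E_n$ be compact convex sets containing the origin. For $\varepsilon>0$, put $A_\varepsilon=\Omega(C)\setminus\Omega(C+\varepsilon E)$. Then $|A_\varepsilon|\le\varepsilon\sum_i\int_{\Sigma_i}h(E_i,\nu)\,d\sigma$, and for continuous $\varphi$,*
$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_{A_\varepsilon}\varphi\,dy=\sum_i\int_{\Sigma_i}\varphi\,h(E_i,\nu)\,d\sigma.\tag{4.2}$$
*Moreover, for $\varphi\in C^1(\mathbb R^n)$,*
$$\int_\Omega\nabla\varphi\,dy=-\sum_i\int_{\Sigma_i}\varphi\,\nu\,d\sigma.\tag{4.3}$$

*Proof.* By Lemma 2.2, $A_\varepsilon$ is the disjoint union of the sets
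$$A^i_\varepsilon=\Omega\cap(C_i+\varepsilon E_i)\setminus\bigcup_{j<i}(C_j+\varepsilon E_j).$$
On $A^i_\varepsilon$ use (4.1) with $r=\varepsilon\kappa$. If $y\in A^i_\varepsilon$, then $\kappa\le h(E_i,\nu(x))$. This gives the bound on $|A_\varepsilon|$.

Conversely, fix a regular $x\in\Sigma_i$ and $0<\kappa<h(E_i,\nu(x))$. Choose $e\in E_i$ with $e\cdot\nu(x)>\kappa$. Then $y-\varepsilon e=x+\varepsilon w$ for a fixed vector $w$ with $w\cdot\nu(x)<0$. Since $x$ is regular, this point lies in $C_i$ for small $\varepsilon$. Also $x$ has positive distance from the other bodies. Hence $y\in A_\varepsilon^i$ for small $\varepsilon$, and dominated convergence gives (4.2).

Finally, apply (4.2) to $E=B$ and to $E=B+a$, where $B$ is the unit ball and $a\in B$. We have $\Omega(C+\varepsilon(B+a))=\Omega(C+\varepsilon B)+\varepsilon a$. Subtracting the two limits gives the scalar product of (4.3) with $a$. ∎

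For admissible $G$ and $C$ with $\Omega(G)\ne\emptyset$, denote the objective function of $(D_n)$ by
$$V(G,C)=-\frac1n\sum_{i=0}^n\int h(C_i,u)\,dS_i(G,u).$$
It is linear in $C$ under Minkowski combinations. Applying (4.3) to the coordinate functions gives $V(G,G)=|\Omega(G)|$.

**Theorem 4.1.** *If $C$ and $G$ are admissible and $\Omega(G)\ne\emptyset$, then*
$$V(G,C)\le|\Omega(G)|^{(n-1)/n}\,|\Omega(C)|^{1/n}.\tag{4.4}$$
*If $\Omega(C)\ne\emptyset$, then $\max(D_n)=|\Omega(C)|^{1/n}$.*

*Proof.* Let $B$ be a ball centred at the origin that contains every $C_i$. By Theorem 3.1,
$$|\Omega(G+\varepsilon(B+C))|^{1/n}-|\Omega(G+\varepsilon B)|^{1/n}\le\varepsilon\,|\Omega(C)|^{1/n}.$$
Lemma 4.1 applies to both $B+C$ and $B$. After division by $\varepsilon$, the left side tends to $|\Omega(G)|^{(1-n)/n}\,V(G,C)$. This proves (4.4). The value $|\Omega(C)|^{1/n}$ is attained in $(D_n)$ by $G=|\Omega(C)|^{-1/n}C$. ∎

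Suppose that $\Omega(G)$ is a simplex of unit volume with inner normals $u_i$, and that $V(G,C)>0$. Then $V(G,C)^n$ is the volume of the separating simplex $\{x:x\cdot u_i>h(C_i,u_i)\text{ for all }i\}$. In this case (4.4) only expresses that a separating simplex lies in the hollow. Allowing curved sides in $(D_n)$ closes the gap between the two volumes.

## 5. Characterization of maximum solutions

We now determine when equality holds in Theorems 3.1 and 4.1.

**Theorem 5.1.** *Let $C$ and $D$ be admissible families with non-empty hollows. The following are equivalent.*

*(a) $|\Omega(C+D)|^{1/n}=|\Omega(C)|^{1/n}+|\Omega(D)|^{1/n}$.*

*(b) $V(C,D)=|\Omega(C)|^{(n-1)/n}\,|\Omega(D)|^{1/n}$.*

*(c) There is $\gamma>0$ such that $S_i(D,\cdot)=\gamma S_i(C,\cdot)$ for all $i$.*

*(d) A homothety of positive ratio maps $\Omega(C)$ onto $\Omega(D)$, and maps each $\Sigma_i(C)$ onto $\Sigma_i(D)$ up to a $\sigma$-null set.*

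*Proof.* By (4.3), the normals on the sides are determined by the hollow. So (d) implies (c).

Under (c), we have $V(C,D)=|\Omega(D)|/\gamma$ and $V(D,C)=\gamma|\Omega(C)|$. Their product equals the product of their bounds in (4.4), which gives (b).

Under (b), apply (4.4) to $V(C,C+D)=|\Omega(C)|+V(C,D)$. This gives the reverse of (1.1), hence (a).

Assume (a). The function $F(t_1,t_2,0)^{1/n}$ is sublinear, and (a) forces it to be linear. After rescaling $C$ and $D$, we may therefore assume that
$$F(\theta_\lambda)=1\quad\text{for }\theta_\lambda=(\lambda,1-\lambda,0),\ 0\le\lambda\le1 .$$
Put $t^+=(1,0,1)$, $t^-=(0,1,1)$ and $t^0=(t^++t^-)/2$. These points lie in $\Gamma$. Put
$$N_\lambda(\varepsilon)=I_{\theta_\lambda}(\varepsilon t^+)+I_{\theta_\lambda}(\varepsilon t^-)-2I_{\theta_\lambda}(\varepsilon t^0)\ge0 .$$

*Step 1. For some $\lambda\in(0,1)$, we have $N_\lambda(\varepsilon)=o(\varepsilon^2)$ along a sequence $\varepsilon\to0$.*

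The function $f_r(\lambda)=F(\theta_\lambda+rt^0)$ is convex, and $\theta_\lambda+rt^\pm=\theta_{\lambda\pm r/2}+rt^0$. Put
$$q(r)=\int_{1/3}^{2/3}\bigl[f_r(\lambda+r/2)+f_r(\lambda-r/2)-2f_r(\lambda)\bigr]\,d\lambda\ge0 .$$
By (3.1), $q$ is bounded. For $r<1/6$, convexity gives
$$q(r)\le(r/2)^2\bigl(f_r'(3/4)-f_r'(1/4)\bigr),$$
where $f_r'$ is the right derivative. As $r\to0$, we have $f_r\to1$ uniformly on $[0,1]$, so these derivatives tend to $0$. Thus $q(r)/r^2$ is bounded on $(0,\infty)$ and tends to $0$ as $r\to0$. By dominated convergence,
$$\varepsilon^{-2}\int_{1/3}^{2/3}N_\lambda(\varepsilon)\,d\lambda=\varepsilon^{-2}\int_0^\infty s^ne^{-s}q(\varepsilon/s)\,ds\to0 .$$
Passing to an almost everywhere convergent subsequence proves the claim.

Fix such a $\lambda$ and such a sequence. Let $M=\lambda C+(1-\lambda)D$, and take $Z$ and $\pi$ from Lemma 3.2. Write $Z^*=Z(\cdot,0)$, and $Z^\alpha_\varepsilon=Z(\cdot,\varepsilon t^\alpha)$ for $\alpha\in\{+,0,-\}$.

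*Step 2. The quotient $(Z_\varepsilon^+-Z_\varepsilon^-)/(2\varepsilon)$ converges almost everywhere to a constant vector $g$ with $s(g)=0$.*

By monotonicity and concavity, $(Z^\alpha_\varepsilon-Z^*)/\varepsilon$ is non-negative and increases to a limit $Y^\alpha$ as $\varepsilon\downarrow0$. The bound in Lemma 4.1 gives $I_{\theta_\lambda}(0)-I_{\theta_\lambda}(\varepsilon t^\alpha)=O(\varepsilon)$. By (3.3) and Fatou's lemma,
$$\int e^{-s(Z^*)}\,s(Y^\alpha)\,dy<\infty.\tag{5.1}$$
Finite concave functions are locally bounded on the open orthant. So $Y^\alpha$ is locally integrable there. Put
$$g_\varepsilon=\tfrac12(Z^+_\varepsilon-Z^-_\varepsilon),\qquad k_\varepsilon=Z_\varepsilon^0-\tfrac12(Z^+_\varepsilon+Z^-_\varepsilon)\ge0 .$$
Then $g_\varepsilon/\varepsilon\to g:=(Y^+-Y^-)/2$ and $Z_\varepsilon^0\to Z^*$, almost everywhere and in $L^1_{\rm loc}$. For $\varepsilon\le1$, (3.3) gives
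$$c\,N_\lambda(\varepsilon)=2\int e^{-s(Z^0_\varepsilon)}\bigl(e^{s(k_\varepsilon)}\cosh s(g_\varepsilon)-1\bigr)dy\ \ge\int e^{-s(Z^0_1)}\bigl(2s(k_\varepsilon)+s(g_\varepsilon)^2\bigr)dy .$$
By Step 1, $k_\varepsilon/\varepsilon^2\to0$ in $L^1_{\rm loc}$, and $s(g)=0$ almost everywhere.

For $a\in\mathbb R^{n+1}$, joint concavity gives $2Z^0_\varepsilon(y)\ge Z^+_\varepsilon(y+\varepsilon a)+Z^-_\varepsilon(y-\varepsilon a)$. Equivalently,
$$g_\varepsilon(y+\varepsilon a)-g_\varepsilon(y-\varepsilon a)\le k_\varepsilon(y+\varepsilon a)+k_\varepsilon(y-\varepsilon a)+2Z_\varepsilon^0(y)-Z_\varepsilon^0(y+\varepsilon a)-Z_\varepsilon^0(y-\varepsilon a).$$
Multiply by $\psi/\varepsilon^2$, where $\psi\ge0$ is smooth with compact support in the open orthant. Integrate and move the differences onto $\psi$. In the limit,
$$-2\int g\,\partial_a\psi\,dy\le-\int Z^*\,\partial_a^2\psi\,dy .$$
The left side is linear in $a$ and the right side is quadratic. Hence the left side vanishes for all $a$ and $\psi$, and $g$ is constant.

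*Step 3. With $b=2\pi(g)$, for every $i$,*
$$h(C_i,\nu)-h(D_i,\nu)=b\cdot\nu\quad\text{almost everywhere on }\Sigma_i(M).\tag{5.2}$$

In Lemma 3.2, take $\varphi\in C^1(\mathbb R^n)$, and take $\chi\in C_c^\infty(0,\infty)$ with $c\int s^{n-1}\chi\,ds=1$. We compute in two ways the limit of
$$J_\varepsilon=\frac1\varepsilon\int\bigl[\Phi(Z_\varepsilon^+)-\Phi(Z^-_\varepsilon)\bigr]dy .$$
Since $E(t^+)=C+B$ and $E(t^-)=D+B$, formula (3.2) and Lemma 4.1 give
$$J_\varepsilon\to-\sum_i\int_{\Sigma_i(M)}\varphi\,\bigl(h(C_i,\nu)-h(D_i,\nu)\bigr)\,d\sigma .$$

On the other hand, the integrand of $J_\varepsilon$ vanishes unless $s(Z^*)\le\max\operatorname{supp}\chi$. After division by $\varepsilon$, it is bounded by a constant times $s(Y^++Y^-)$. So (5.1) allows dominated convergence, and $J_\varepsilon\to\int2g\cdot\nabla\Phi(Z^*)\,dy$. Because $s(g)=0$, we have $2g\cdot\nabla\Phi=s^{-1}\chi(s)\,b\cdot\nabla\varphi(x)$ in the coordinates $(s,x)$. By (3.2) and (4.3),
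$$J_\varepsilon\to\int_{\Omega(M)}b\cdot\nabla\varphi\,dx=-\sum_i\int_{\Sigma_i(M)}\varphi\;b\cdot\nu\,d\sigma .$$
The sides are disjoint and $\varphi$ is arbitrary, so (5.2) follows.

*Step 4. The hollows are translates.*

Put $v=(1-\lambda)b$. By (5.2), $h(C_i,\nu)=h(M_i,\nu)+v\cdot\nu$ almost everywhere on $\Sigma_i(M)$. Call $y\in\Omega(M)$ *good* if each of its projections $x_i$ is regular and satisfies this identity. Almost every $y$ is good.

For a good $y$, put $\nu_i=\nu(x_i)$ and
$$T=\{x:x\cdot\nu_i>h(M_i,\nu_i)\text{ for all }i\}.$$
This convex set contains $y$ and misses every $M_i$, so it is bounded. Then $T+v$ is a separating simplex of $C$, and $y+v\in\Omega(C)$ by Lemma 2.1. Both hollows have volume $1$, so $\Omega(M)+v$ and $\Omega(C)$ agree up to a null set.

The bodies have interior points. Hence a point belongs to a hollow exactly when almost all of some neighbourhood of it does. Therefore $\Omega(M)+v=\Omega(C)$.

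For good $y$ and $j\ne i$, we have $p_i\cdot\nu_j\le h(M_j,\nu_j)<y\cdot\nu_j$. Since $x_i$ lies beyond $y$ on the ray from $p_i$, also $x_i\cdot\nu_j>h(M_j,\nu_j)$. Thus $x_i+v\notin C_j$, and so $x_i+v\in\Sigma_i(C)$. By Fubini's theorem, $\Sigma_i(M)+v\subset\Sigma_i(C)$ up to a null set. By (4.3), the union of the sides is determined by the hollow up to a null set. So these inclusions are equalities up to null sets.

The same argument applies to $D$, with $-\lambda b$ in place of $v$. This proves (d). ∎

**Corollary 5.1.** *Let $C$ be admissible with $\Omega(C)\neq\emptyset$. The hollow of every maximum solution of $(D_n)$ is homothetic to $\Omega(C)$. The measures $S_0(C,\cdot),\dots,S_n(C,\cdot)$ determine $\Omega(C)$ up to translation.*

*Proof.* The first statement is (b)⇒(d). The second is (c)⇒(d) with $\gamma=1$, where the total masses force the ratio to be $1$. ∎

## 6. Hollows with prescribed area measures

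By (4.3), the area measures of a hollow are *balanced*: $\sum_i\int u\,dS_i(C,u)=0$. We prove a partial converse by the variational method of Minkowski and Aleksandrov (see [10]).

**Theorem 6.1.** *Let $\mu_0,\dots,\mu_n$ be non-zero finite Borel measures on the unit sphere, with supports $\omega_i$, such that $\sum_i\int u\,d\mu_i=0$. Assume that $u_0,\dots,u_n$ positively span $\mathbb R^n$ whenever $u_i\in\omega_i$ for all $i$. Then there is an admissible family $C$ with $S_i(C,\cdot)=\mu_i$ for all $i$. Its hollow is unique up to translation.*

*Proof.* Uniqueness is Corollary 5.1.

For $u_i\in\omega_i$, the $n+1$ numbers $(-1)^j\det(u_i)_{i\ne j}$ are non-zero and have a common sign. Changing one $u_j$ leaves the $j$-th number unchanged, so the sign does not depend on the choice. By multilinearity, any vectors $\xi_i\in\operatorname{conv}\omega_i$ $(i\ne j)$ are linearly independent. Hence $0\notin\operatorname{conv}\bigcup_{i\ne j}\omega_i$, and there are vectors $w_j$ with
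$$w_j\cdot u\le-1\qquad(u\in\omega_i,\ i\ne j).\tag{6.1}$$

We minimize the translation-invariant functional
$$\Psi(G)=|\Omega(G)|+\sum_i\int h(G_i,u)\,d\mu_i$$
over admissible families.

Suppose that $\Psi(G)<0$. Translate $G$ so that the coercive function $x\mapsto\max_i\max_{u\in\omega_i}(x\cdot u-h(G_i,u))$ attains its minimum $r$ at the origin. Then $h(G_i,\cdot)\ge-r$ on $\omega_i$. So $|\Omega(G)|<rm$, where $m$ is the total mass of the $\mu_i$, and in particular $r>0$.

For each $j$, some $u_j\in\omega_j$ has $h(G_j,u_j)=-r$. Otherwise a small step along $w_j$ would lower the minimum. The separating simplex $\{x:x\cdot u_j>-r\text{ for all }j\}$ contains an open ball of radius $r$. Comparing its volume with $rm$ shows that $r\le R$, for a constant $R>0$ depending only on $m$ and $n$.

Put $p_j=(R+2)w_j$ and $\Delta=\operatorname{conv}\{p_j\}$. Let $L$ be a ball containing the unit balls about all the $p_j$. For continuous functions $\eta_i\ge-R-1$ on $\omega_i$, define
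$$W_i(\eta)=\{x\in L:x\cdot u\le\eta_i(u)\text{ for all }u\in\omega_i\}.$$
This body contains the unit ball about $p_j$ for each $j\neq i$. So $W(\eta)$ is admissible. A small multiple of $W(-1)$ has $\Psi<0$.

For $G$ as above, let $\eta_i=h(G_i,\cdot)$. Every point of $\Omega(W(\eta))\subset\Delta$ violates a constraint of each index $i$, so it lies in a separating simplex of $G$. Hence
$$\Psi(W(\eta))\le|\Omega(W(\eta))|+\sum_i\int\eta_i\,d\mu_i\le\Psi(G).\tag{6.2}$$
By Blaschke's selection theorem and Lemma 2.2, $\Psi$ attains its minimum. Apply (6.2) to a minimizer $G$. We obtain $\eta\ge-R$ for which all three terms equal $\min\Psi<0$. Put $C=W(\eta)$. Its hollow is non-empty, because $\Psi(C)<0$.

Take continuous functions $f_i$ on $\omega_i$, and let $C^\varepsilon=W(\eta+\varepsilon f)$ for small $\varepsilon>0$. Then $C^\varepsilon\to C$. Minimality gives
$$|\Omega(C)|\le|\Omega(C^\varepsilon)|+\varepsilon\sum_i\int f_i\,d\mu_i .$$
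At a regular point of $\Sigma_i(C^\varepsilon)$, the normal $\nu$ is that of an active constraint. So $\nu\in\omega_i$ and $h(C_i^\varepsilon,\nu)=\eta_i(\nu)+\varepsilon f_i(\nu)$, whereas $h(C_i,\nu)\le\eta_i(\nu)$. By (4.4) and the arithmetic–geometric mean inequality,
$$|\Omega(C)|\ge nV(C^\varepsilon,C)-(n-1)|\Omega(C^\varepsilon)|\ge|\Omega(C^\varepsilon)|+\varepsilon\sum_i\int f_i\,dS_i(C^\varepsilon,\cdot).$$
Therefore
$$\sum_i\int f_i\,dS_i(C^\varepsilon,\cdot)\le\sum_i\int f_i\,d\mu_i.\tag{6.3}$$

It remains to show that $S_i(C^\varepsilon,\cdot)\to S_i(C,\cdot)$ weakly. For a convex body $K$, the image of $\sigma|_{\partial K}$ under $x\mapsto(x,\nu(x))$ depends weakly continuously on $K$ [10, Section 4.2]. Let $\Theta_i^\varepsilon$ and $\Theta_i$ be the corresponding images for $\Sigma_i(C^\varepsilon)$ and $\Sigma_i(C)$.

The facet of $\Delta$ opposite $p_i$ lies in the interior of $C_i^\varepsilon$. So $\Sigma_i(C^\varepsilon)$ is the part of $\partial C_i^\varepsilon$ in the open set $O_i^\varepsilon=\operatorname{int}\Delta\setminus\bigcup_{j\ne i}C_j^\varepsilon$. This also holds for $\varepsilon=0$, and each compact subset of $O_i^0$ lies in $O_i^\varepsilon$ for small $\varepsilon$. Consequently, any weak limit of the $\Theta^\varepsilon_i$ has the form $\Theta_i+\rho_i$, where $\rho_i\ge0$ is supported in $C_i\times\omega_i$.

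By (4.3) and Lemma 2.2,
$$\sum_i\int\varphi(x)\,u\,d\rho_i(x,u)=0\qquad(\varphi\in C^1(\mathbb R^n)).$$
Take $\varphi=\operatorname{dist}(\cdot,C_j)^2$ and form the scalar product with $w_j$. By (6.1), every $\rho_i$ is concentrated on $\{x\in C_j\}$. This holds for every $j$, and $\bigcap_jC_j=\emptyset$. Hence all $\rho_i$ vanish, which proves the weak convergence.

Letting $\varepsilon\to0$ in (6.3), for $f$ and for $-f$, gives $S_i(C,\cdot)=\mu_i$. ∎

## 7. Concluding remarks

Theorem 3.1 gives a counterpart of Brunn's theorem on parallel sections. Consider $n+1$ convex bodies in $\mathbb R^n\times\mathbb R^k$. Their sections at a convex combination of parameters contain the same combination of the sections. By Lemma 2.2, the $n$-th root of the volume of the hollow is therefore convex on the set of parameters with admissible sections.

Compactness of the sets is only a convenience. The proof of Lemma 2.1 works for closed convex sets, so intersecting them with a large ball does not change the hollow.

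On the other hand, (1.1) does not extend to regions enclosed by more sets. In the plane, take four half-planes enclosing a $1\times4$ rectangle and four parallel ones enclosing a $4\times1$ rectangle. Their sums enclose a $5\times5$ square, and $5>2+2$.

The spanning condition in Theorem 6.1 is not necessary. It fails for three mutually tangent discs, whose area measures have opposite vectors in their supports. We do not know a necessary and sufficient condition for $n+1$ measures to be the area measures of a hollow.
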